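# A Minimax Optimal Contrastive Bound on Mutual Information via Exponential Margins: Improving on InfoNCE at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tightly a contrastive objective with one positive and $n$ negative samples can bound the Kullback–Leibler (KL) divergence, and hence the mutual information, from below. The standard objective, InfoNCE, leaves a gap of order $1/n$ even with a perfect critic and a bounded density ratio. Known corrections give up either the lower-bound guarantee or the invariance to the normalization of the critic. We show that both can be kept, by using a hinge loss whose margins are independent exponential random variables. The resulting objective is a lower bound for every critic, is concave in the scores, and is maximized exactly by the multiples of the density ratio. Its maximum strictly exceeds that of InfoNCE for every $n$ whenever the two distributions differ. When the density ratio is at most $R$, its worst-case gap is $\sum_{j>n}(1-1/R)^j/j$. This is the exact minimax gap among consistent objectives whose gradient weights are bounded as in InfoNCE. We also prove a uniqueness theorem and matching rates for heavy-tailed ratios.

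## 1 Introduction

Lower bounds on the KL divergence and the mutual information (MI) are among the main training objectives in machine learning. The most common one is InfoNCE (van den Oord et al., 2018), in which a critic scores one positive sample against $n$ negative samples. It is used in representation learning (Chen et al., 2020), Bayesian experimental design (Foster et al., 2020), likelihood-free inference (Durkan et al., 2020), and conditional models with many classes (Ma and Collins, 2018).

InfoNCE combines several useful properties. Its expectation is a lower bound whatever the critic (Poole et al., 2019). Its maximizer recovers the density ratio. It is unchanged when the critic is rescaled, so no normalizing constant has to be learned. Finally, its gradient with respect to the scores is bounded.

Its weakness is bias, which has two forms. First, InfoNCE never exceeds $\log(n+1)$, and a logarithmic barrier applies to all distribution-free high-confidence bounds (McAllester and Stratos, 2020). Second, it is loose even far below this ceiling (Ryu et al., 2025), where its gap decays only as $1/n$. Existing remedies for the second form lose one of the properties above. The bounds of Nguyen et al. (2010) and Guo et al. (2022) are tight only when a normalizer is learned. Plug-in estimators (Ryu et al., 2025) and jackknife corrections (Nowozin, 2018; Sobolev and Vetrov, 2019) are no longer guaranteed to be bounds. To our knowledge, it has remained open whether the $1/n$ gap is a necessary price of these properties, and which contrastive bound is the best.

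In this paper, we answer both questions. For a positive score $s_0$ and negative scores $s_1,\dots,s_n$, we propose the objective

$$
H_n-\Big(\max_{1\le i\le n}(s_i+E_i)-s_0\Big)_+, \tag{1}
$$

where $H_n=\sum_{j=1}^n 1/j$ and the $E_i$ are independent standard exponential variables. We call its expectation the *exponential margin bound* (EMB).

Our contributions are the following:

- The EMB has all the properties of InfoNCE listed above (Theorems 3.2 and 3.3), and its maximum is strictly larger (Theorem 4.1).
- Its gap is exponentially small in $n$ for bounded ratios. The gap is $O(n^{-\beta})$ for ratios with tail exponent $\beta$, for every $\beta>0$ (Theorem 3.4).
- It attains the exact minimax gap among regular objectives, for all $n$ and all bounds on the ratio simultaneously (Theorem 5.2). No other regular lower bound does so (Theorem 5.3).
- The exponential rate remains optimal without regularity, up to the constant in the exponent, and the polynomial rates are also optimal (Theorems 5.4 and 5.5).

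Section 2 formulates the problem, and Section 3 develops the EMB. Section 4 compares it with InfoNCE, and Section 5 establishes its optimality. Section 6 gives two examples. All proofs are in the appendices.

## 2 Problem Setting of Contrastive Bounds

Let $\mathbb P\ll\mathbb Q$ be probability measures with density ratio $r=\mathrm d\mathbb P/\mathrm d\mathbb Q$. Write $\mathrm{KL}=\mathbb E_{\mathbb P}\log r$ and $\chi^2=\mathrm{Var}_{\mathbb Q}(r)$. Fix $n\ge1$, and let $X\sim\mathbb P$ and $Z_0,Z_1,\dots,Z_n\sim\mathbb Q$ be independent.

A *critic* is a measurable function $w\ge0$ such that $w>0$ $\mathbb P$-almost surely and $\mu:=\mathbb E_{\mathbb Q}w<\infty$. Its *score* is $s=\log w$. We call the critic *bounded* if its score is bounded.

**Definition 2.1 (contrastive objective).** A contrastive objective is a Borel function $T(w_0;w_1,\dots,w_n)$ on $(0,\infty)^{n+1}$ that is bounded on compact sets, symmetric in $w_1,\dots,w_n$, and unchanged when all arguments are multiplied by a positive constant. For a bounded critic, its value is

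$$
J_T(w)=\mathbb E\,T\big(w(X);w(Z_1),\dots,w(Z_n)\big).
$$

We call $(\mathbb P,\mathbb Q)$ a *finite pair* if the sample space is finite and all masses are positive.

**Definition 2.2 (validity and consistency).** An objective $T$ is *valid* if $J_T(w)\le\mathrm{KL}$ for all $\mathbb P\ll\mathbb Q$ and all bounded critics. It is *consistent* if $r$ maximizes $J_T$ for every finite pair.

Our goal is a valid and consistent objective with the smallest *gap*

$$
\mathrm{Gap}_T=\mathrm{KL}-\sup_{w\text{ bounded}}J_T(w).
$$

Whenever we discuss the gap, we assume that $\mathrm{KL}<\infty$.

The MI of a pair $(U,V)$ is covered by taking $\mathbb P=\mathbb P_{V|U=u}$ and $\mathbb Q=\mathbb P_V$, and averaging over the anchor $u$. The invariance in Definition 2.1 then means that any function of $u$ can be added to the score $s(u,v)$.

**Notation.** We write $K=n+1$ and $x_+=\max\{x,0\}$. For a vector $v=(v_0,\dots,v_n)$, we let $T_j(v)$ be the value of $T$ with $v_j$ as the positive and the other coordinates as the negatives. Changing measure and symmetrizing gives

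$$
J_T(w)=\frac1K\,\mathbb E\sum_{j=0}^n r(Z_j)\,T_j\big(w(Z_0),\dots,w(Z_n)\big), \tag{2}
$$

where terms with $r(Z_j)=0$ are omitted. We denote by $\mathcal P_R$ the set of finite pairs with $r\le R$. We put $\Delta_n(y)=0$ for $y\le1$, and

$$
\Delta_n(y)=\int_{1/y}^1\frac{(1-u)^n}{u}\,\mathrm du=\sum_{j>n}\frac{(1-1/y)^j}{j}\qquad(y>1).
$$

We often use the identity $H_k=\int_0^1\big(1-(1-u)^k\big)\,\mathrm du/u$, with $H_0=0$.

## 3 Exponential Margin Bound (EMB)

We first recall what InfoNCE achieves. We then define the EMB and study its validity, maximizer, gap, and variance.

### 3.1 Recap: InfoNCE

InfoNCE is the objective

$$
T^{\mathrm{NCE}}=\log K-L^{\mathrm{NCE}},\qquad L^{\mathrm{NCE}}=\log\frac{w_0+\dots+w_n}{w_0}.
$$

It is valid (Poole et al., 2019) and consistent (Ma and Collins, 2018). Its value $J^{\mathrm{NCE}}(w)\in[-\infty,\log K]$ is defined for every critic. The following facts are standard, and Appendix E includes a proof for completeness.

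**Proposition 3.1.** *The value $J^{\mathrm{NCE}}$ is maximized at $r$. With $\bar r=K^{-1}\sum_{j=0}^n r(Z_j)$, the gap is $\mathrm{Gap}_{\mathrm{NCE}}=\mathbb E[\bar r\log\bar r]$. If $\chi^2<\infty$, then $\liminf_{n\to\infty}n\,\mathrm{Gap}_{\mathrm{NCE}}\ge\chi^2/2$.*

### 3.2 The EMB as a Lower Bound

Let $s_i=\log w_i$. Since $\Pr(w_ie^{E_i}\le t)=(1-w_i/t)_+$, averaging (1) over the margins gives $T^\star=H_n-L^\star$, where

$$
L^\star(w_0;w_1,\dots,w_n)=\int_{w_0}^\infty\Big(1-\prod_{i=1}^n\big(1-w_i/t\big)_+\Big)\frac{\mathrm dt}{t}. \tag{3}
$$

The constant $H_n$ makes $T^\star$ vanish when all arguments are equal. For $n=1$, the objective equals $1-w_1/w_0$ if $w_1\le w_0$, and $\log(w_0/w_1)$ otherwise.

Formula (3) allows negatives of weight zero, so the value $J^\star(w)\in[-\infty,H_n]$ is defined for every critic. We write $J^\star(w)=\mathbb E\,g_w(w(X))$, where

$$
g_w(x)=\mathbb E\,T^\star\big(x;w(Z_1),\dots,w(Z_n)\big)\quad(x>0),\qquad g_w(0)=-\infty.
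$$

The key fact is that averaging over the negatives turns any critic into a subnormalized density-ratio model.

**Theorem 3.2 (validity).** *Every critic satisfies $\mathbb E_{\mathbb Q}\exp(g_w\circ w)\le1$. Consequently, $J^\star(w)\le\mathrm{KL}$.*

Appendix A contains the proof. For InfoNCE, the corresponding statement follows from Jensen's inequality and the identity $K^{-1}\sum_j\exp(T_j^{\mathrm{NCE}})=1$. That argument cannot apply here, because $T^\star$ exceeds $\log K$ on some batches. We use a differential inequality along the levels of the critic instead.

### 3.3 The EMB as a Density-Ratio Estimator

Although (1) is a hinge loss, its random margins make it recover the whole density ratio.

**Theorem 3.3 (consistency).** *The function $T^\star$ is concave and continuously differentiable in the scores, and*

$$
\frac{\partial T^\star}{\partial s_0}\le1,\qquad \frac{\partial T^\star}{\partial s_i}\le0\quad(1\le i\le n).
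$$

*For all $\mathbb P\ll\mathbb Q$ and every critic, $J^\star(w)\le J^\star(r)$, with equality if and only if $w=\mu r$ $\mathbb Q$-almost surely. The supremum over bounded critics also equals $J^\star(r)$.*

Appendix B contains the proof. It rests on a detailed-balance identity for the gradient, which holds because the positive score is not perturbed.

### 3.4 Approximation Error Bounds

The ideal invariant objective is the Donsker–Varadhan functional $\mathbb E_{\mathbb P}\log(w/\mu)$, which requires the exact normalizer $\mu$. The EMB approximates it for each positive sample separately.

**Theorem 3.4 (gap of the EMB).** *For every critic and every $x>0$,*

$$
g_w(x)\ge\log(x/\mu)-\Delta_n(x/\mu). \tag{4}
$$

*If $w\le R\mu$ and $x\le R\mu$, then also $g_w(x)\le\log(x/\mu)+(1-1/R)^n\log(R\mu/x)$. For every pair,*

$$
0\le\mathrm{Gap}_\star\le\mathbb E_{\mathbb P}\,\Delta_n(r).
$$

*In particular, the following hold.*

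1. *If $r\le R$, then $\mathrm{Gap}_\star\le\Delta_n(R)\le\frac{R}{n+1}(1-1/R)^{n+1}$.*
2. *If $\beta>0$ and $\mathbb P(r>t)\le Ct^{-\beta}$ for all $t\ge1$, then $\mathrm{Gap}_\star\le C\,\Gamma(\beta)\,n^{-\beta}$.*
3. *If $\chi^2<\infty$, then $\mathrm{Gap}_\star=o(1/n)$.*

Appendix C contains the proof. The objective does not depend on $R$ or $\beta$, so these rates require no tuning.

### 3.5 On the Cost and the Variance

One draw of (1) costs $O(n)$ operations and is unbiased for $T^\star$. The integral (3) therefore never has to be evaluated.

**Proposition 3.5.** *We have $L^{\mathrm{NCE}}\le L^\star\le L^{\mathrm{NCE}}+1$, and hence $|T^\star-T^{\mathrm{NCE}}|\le1$. Given the scores, the variance of (1) is at most $4$.*

Appendix D contains the proof. It follows that, for any critic and any distributions, the standard deviation of (1) exceeds that of InfoNCE by at most $3$.

## 4 Relationship between the EMB and InfoNCE

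Proposition 3.1 and Theorem 3.4 compare the two objectives for large $n$. The comparison in fact holds for every $n$, with no tail condition.

**Theorem 4.1 (InfoNCE is dominated).** *For every $n\ge1$ and all $\mathbb P\ll\mathbb Q$ with $\mathbb P\ne\mathbb Q$,*

$$
\max_w J^{\mathrm{NCE}}(w)<\max_w J^\star(w)\le\mathrm{KL}.
$$

Appendix E contains the proof. After averaging over anchors, the same strict inequality holds for the MI of any dependent pair with finite MI. The theorem compares the two maxima, which are attained at the same critic. It does not order the objectives at other critics.

The ceiling also rises, from $\log(n+1)$ to $H_n=\log n+\gamma+o(1)$, where $\gamma$ is Euler's constant. InfoNCE needs about $e^\gamma\approx1.78$ times as many negatives to reach the same ceiling.

## 5 Optimality of the EMB

We now ask whether another objective can do better. We begin with objectives that share the basic features of InfoNCE.

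**Definition 5.1 (regular objective).** A contrastive objective $T$ is *regular* if it is continuously differentiable and consistent, $T(1;1,\dots,1)=0$, and

$$
\frac{\partial T}{\partial s_0}\le1,\qquad\frac{\partial T}{\partial s_i}\le0\quad(1\le i\le n).
$$

By invariance, the partial derivatives sum to zero. The last condition therefore says that the gradient weights $-\partial T/\partial s_i$ of the negatives are nonnegative and sum to at most one. Both InfoNCE and the EMB are regular.

### 5.1 The Exact Minimax Gap

**Theorem 5.2.** *Every regular objective satisfies $\sup T\le H_n$. Moreover, for every $n\ge1$ and $R>1$,*

$$
\min_{T\ \mathrm{regular}}\ \sup_{(\mathbb P,\mathbb Q)\in\mathcal P_R}\mathrm{Gap}_T=\sum_{j>n}\frac{(1-1/R)^j}{j},
$$

*and $T^\star$ attains the minimum.*

Appendix F contains the proof. The competing objectives need not be valid, so the lower-bound guarantee costs nothing in this class.

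### 5.2 Uniqueness

The next result requires no condition on the gradient.

**Theorem 5.3.** *Let $T$ be a contrastive objective. Suppose that, for some constant $C$, every finite pair satisfies*

$$
|\mathrm{KL}-J_T(r)|\le C\,\Delta_n(\max r).
$$

*Then $J_T(r)=J^\star(r)$ for every finite pair. If $T$ is also consistent and continuously differentiable, then $T=T^\star$.*

Appendix G contains the proof. By Theorem 3.4, the hypothesis holds whenever $T$ is valid and $J_T(r)\ge J^\star(r)$ for all finite pairs. Thus, no valid, consistent, continuously differentiable objective dominates the EMB as the EMB dominates InfoNCE. Likewise, the EMB is the only valid regular objective that is minimax for all $R$.

### 5.3 Beyond Regular Objectives and Bounded Ratios

The exponent $n/R$ remains optimal, up to a constant factor, if we drop validity, consistency, and smoothness and keep only a growth condition.

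**Theorem 5.4.** *Let $R\ge2$ and $B\ge1$. Suppose that a contrastive objective satisfies*

$$
|T(w_0;w_1,\dots,w_n)|\le B\Big(1+\log\frac{\max_{0\le i\le n}w_i}{w_0}\Big).
$$

*Then, with $m=\lceil\max\{32n/R,\ \log_2(2B)\}\rceil$,*

$$
\sup_{(\mathbb P,\mathbb Q)\in\mathcal P_R}|\mathrm{KL}-J_T(r)|\ge\tfrac12\,16^{-m}.
$$

Appendix H contains the proof. The error is therefore at least $e^{-O(n/R)}$ whenever $n\ge R$ and $B\le e^{O(n/R)}$. Both InfoNCE and the EMB satisfy the condition with $B=O(\log K)$.

For heavy tails, the lower bound holds for each pair separately.

**Theorem 5.5.** *If $T$ is valid and $\sup T\le\log M$, then every pair satisfies $\mathrm{Gap}_T\ge\mathbb P(r>e^2M)$. In particular, every valid regular objective satisfies $\mathrm{Gap}_T\ge\mathbb P(r>e^3n)$.*

Appendix I contains the proof. If $\mathbb P(r>t)\asymp t^{-\beta}$, the best gap of a valid regular objective on that pair is thus $\Theta(n^{-\beta})$, and the EMB attains it.

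### 5.4 Related Work

**Variational bounds on the MI.** Poole et al. (2019) study the trade-off between bias and variance by interpolating between InfoNCE and the bound of Nguyen et al. (2010). Song and Ermon (2020) raise the ceiling by pooling scores across anchors. These constructions lose the invariance to a separate normalization for each anchor, and that of Guo et al. (2022) learns an auxiliary function. Closest to our question, Ryu et al. (2025) identify the maximum of InfoNCE as a multiway Jensen–Shannon divergence and remove the bias with a plug-in estimator. We instead change the objective and keep the bound. Theorem 5.5 is a version, in expectation, of the obstruction of McAllester and Stratos (2020).

**Perturbed maxima.** With constant margins, the loss in (1) is the multiclass hinge loss of Crammer and Singer (2001). Berthet et al. (2020) build smooth losses by perturbing every coordinate of a maximum, and Gumbel noise gives the softmax loss. Selection with exponential noise is the permute-and-flip mechanism, which improves on softmax selection in differential privacy (McKenna and Sheldon, 2020; Ding et al., 2021). Liu et al. (2026) use it for best-of-$n$ sampling. Our results concern a different object, namely the expected hinge loss when only the negatives are perturbed.

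**Markov kernels and harmonic corrections.** Olmin et al. (2024) interpret the gradients of noise-contrastive criteria through Markov kernels and consider Metropolis acceptance. For $n=1$, the gradient weight of the EMB is the Metropolis acceptance probability. The truncated series $\sum_{j\le n}(1-p)^j/j$ for $-\log p$, which appears in our extremal example, is familiar from entropy estimation (Zhang, 2012).

## 6 Examples

**Conditioning on an event.** Let $\mathbb P=\mathbb Q(\cdot\mid A)$ with $\mathbb Q(A)=1/R$, and let $N\sim\mathrm{Bin}(n,1/R)$ count the negatives in $A$. Then $J^\star(r)=\mathbb E[H_n-H_N]$ and $J^{\mathrm{NCE}}(r)=\mathbb E\log\frac{n+1}{N+1}$. By identity (10) below, the gap of the EMB is exactly $\Delta_n(R)$. For $R=2$, these formulas give the following gaps in nats.

| negatives $n$ | 1 | 3 | 7 | 15 |
|---|---|---|---|---|
| InfoNCE | 0.35 | 0.15 | 0.068 | 0.032 |
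| EMB | 0.19 | 0.026 | $8.9\times10^{-4}$ | $1.8\times10^{-6}$ |

**Correlated Gaussians.** Let $(U,V)$ consist of $d$ independent standard Gaussian pairs with correlation $\kappa\in(0,1)$, the usual benchmark for MI bounds. Diagonalizing the quadratic form shows that, under the joint law,

$$
\log r=I(U;V)+\tfrac\kappa2(G-G'),
$$

where $G$ and $G'$ are independent chi-squared variables with $d$ degrees of freedom. Hence $\Pr(r>t)=t^{-1/\kappa+o(1)}$ for fixed $d$ and $\kappa$.

The bounds $\mathbb P(r>e^3n)\le\mathrm{Gap}_\star\le\mathbb E_{\mathbb P}\Delta_n(r)$ are linear in the law of $r$, so they can be averaged over anchors. They show that the gap of the EMB is $n^{-1/\kappa+o(1)}$. By Proposition 3.1 and Fatou's lemma, the gap of InfoNCE is $\Omega(1/n)$. The improvement is thus polynomial for every $\kappa$.

## 7 Conclusion

The $1/n$ gap of InfoNCE is not forced by validity, consistency, invariance, or bounded gradients. A hinge loss with exponential margins keeps these properties and attains the exact minimax gap among regular objectives. It does not remove the logarithmic ceiling, which no regular objective can do. Our results concern the tightness of the bound, and its effect on learned representations remains to be tested.

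## Appendix A: Proof of Theorem 3.2

Let $W=w(Z_1)$ and $g=g_w$. For $t>0$, define

$$
S(t)=\Pr(W>t),\qquad a(t)=\mathbb E\min\{W/t,1\},\qquad \varphi(t)=1-(1-a(t))^n.
$$

Since $\mathbb P\ll\mathbb Q$, we have $\Pr(W>0)>0$. Thus $a$ is positive and nonincreasing, and $a(t)\le\min\{\mu/t,1\}$. The identity $t\,a(t)=\int_0^tS$ shows that $a$ is locally Lipschitz, with

$$
a'(t)=\frac{S(t)-a(t)}{t}\quad\text{for almost every }t.
$$

By (3), Tonelli's theorem, and independence,

$$
g(x)=H_n-\int_x^\infty\varphi(t)\,\frac{\mathrm dt}{t}. \tag{5}
$$

The integral is finite because $\varphi(t)\le n\mu/t$.

Put $h=e^g$. Then $h'(t)=h(t)\varphi(t)/t\ge0$ and $h(\infty)=e^{H_n}$. Also $h(0+)=0$, because $\varphi(t)\ge\varphi(1)>0$ for $t\le1$. Therefore

$$
\mathbb E\,h(W)=\int_0^\infty S(t)h'(t)\,\mathrm dt.
$$

We bound this integrand by a derivative. For $b\in[0,1]$, define

$$
\Psi(b)=\exp\Big(-\int_b^1\frac{1-(1-u)^n}{u}\,\mathrm du\Big).
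$$

Then $\Psi(0)=e^{-H_n}$. Moreover, $\Psi(b)\ge b$, since the integrand is at most $1/u$. The function $F(t)=h(t)\Psi(a(t))$ is nonnegative and locally Lipschitz, and $F(\infty)=1$. Almost everywhere,

$$
F'=h\,\Psi(a)\frac{\varphi}{t}+h\,\Psi(a)\,\frac{\varphi}{a}\cdot\frac{S-a}{t}=\frac{\Psi(a)}{a}\,S\,h'\ge S\,h'.
$$

Integration gives $\mathbb E\,h(W)\le F(\infty)=1$, which is the first claim.

Finally, $yz\le y\log y-y+e^z$ for all $y>0$ and $z\in\mathbb R$. We take $y=r$ and $z=g\circ w$, and integrate over $\{r>0\}$ with respect to $\mathbb Q$. This gives $J^\star(w)\le\mathrm{KL}-1+\mathbb E\,h(W)\le\mathrm{KL}$. ∎

## Appendix B: Proof of Theorem 3.3

Expression (1) is concave in the scores, and so is its average $T^\star$. For a positive vector $v=e^s$ and $k\ne j$, differentiation of (3) gives

$$
A_{jk}(v):=\frac{\partial L_j^\star}{\partial s_k}=v_k\int_{\max\{v_j,v_k\}}^\infty\ \prod_{i\ne j,k}(1-v_i/t)_+\,\frac{\mathrm dt}{t^2}>0.
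$$

It also gives $-\partial L^\star_j/\partial s_j=1-\prod_{i\ne j}(1-v_i/v_j)_+\le1$. These derivatives are continuous, which proves the first assertion.

By invariance, $-\partial L^\star_j/\partial s_j=\sum_{k\ne j}A_{jk}$. The formula for $A_{jk}$ shows that

$$
c_{jk}:=v_jA_{jk}(v)=v_kA_{kj}(v). \tag{6}
$$

**Lemma B.1.** *Let $\rho,v\in[0,\infty)^K$ with $\rho\ne0$, and suppose that $v_j>0$ whenever $\rho_j>0$. Then*

$$
\sum_{j:\rho_j>0}\rho_jL^\star_j(v)\ge\sum_{j:\rho_j>0}\rho_jL_j^\star(\rho),
$$

*with equality if and only if $v$ is a multiple of $\rho$.*

*Proof.* First suppose that $\rho$ is positive, and put $f_j=\rho_j/v_j$. By (6),

$$
\frac{\partial}{\partial s_k}\sum_j\rho_jL^\star_j(v)=\sum_{j\ne k}\big(\rho_jA_{jk}-\rho_kA_{kj}\big)=\sum_{j\ne k}c_{jk}(f_j-f_k).
$$

The gradient vanishes if $f$ is constant. Conversely, if the gradient vanishes, then choosing $k$ to maximize $f_k$ shows that $f$ is constant, because every $c_{jk}$ is positive. Convexity in $s$ now proves the claim.

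For general $\rho$, the loss (3) is strictly increasing in each negative weight. Setting $v_i=0$ outside the support of $\rho$ therefore lowers the left side, strictly unless these coordinates already vanish. Zero weights drop out of (3), so the positive case applies on the support of $\rho$. If the support is a single point, both remaining losses are zero. ∎

Apply the lemma inside (2), with $\rho_j=r(Z_j)$ and $v_j=w(Z_j)$. This yields $J^\star(w)\le J^\star(r)$. Taking $w\equiv1$ shows that $J^\star(r)\in[0,H_n]$ is finite.

If $J^\star(w)=J^\star(r)$, then $v$ is a multiple of $\rho$ almost surely on $\{\rho\ne0\}$. Thus $w(Z_0)r(Z_1)=w(Z_1)r(Z_0)$ almost surely, and integrating over $Z_1$ gives $w=\mu r$. The converse follows from invariance.

For the last assertion, clip $r$ to $[1/k,k]$ and let $k\to\infty$. The losses converge almost surely, since $r(X)>0$. By Proposition 3.5, they are bounded by

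$$
1+\log\Big(1+\sum_{i=1}^n\max\{1,\ r(Z_i)/r(X)\}\Big).
$$

This bound is integrable, because $\mathbb E[r(Z_i)/r(X)]=\mathbb Q(r>0)\le1$. Dominated convergence completes the proof. ∎

## Appendix C: Proof of Theorem 3.4

We use the notation of Appendix A. The substitution $u=1/t$ gives $\int_1^\infty\big(1-(1-1/t)^n\big)\,\mathrm dt/t=H_n$. Hence, for all $y>0$,

$$
H_n-\int_y^\infty\big(1-(1-1/t)_+^n\big)\frac{\mathrm dt}{t}=\log y-\Delta_n(y). \tag{7}
$$

Since $1-a(t)\ge(1-\mu/t)_+$, equations (5) and (7) imply (4).

Suppose that $w\le R\mu$. Then $a(t)=\mu/t$ for $t\ge R\mu$, and $a(t)\ge1/R$ for $t\le R\mu$. For $x\le R\mu$, it follows that

$$
g_w(x)=\log(x/\mu)-\Delta_n(R)+\int_x^{R\mu}(1-a(t))^n\frac{\mathrm dt}{t}\le\log(x/\mu)+(1-1/R)^n\log\frac{R\mu}{x}.
$$

Now take $w=r$ in (4), so that $\mu=1$. With Theorems 3.2 and 3.3, we obtain

$$
0\le\mathrm{Gap}_\star\le\mathbb E_{\mathbb P}\Delta_n(r)=\int_0^1\mathbb P(r>1/u)\,\frac{(1-u)^n}{u}\,\mathrm du.
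$$

We prove the three consequences in turn.

*1:* Bounding $1/u$ by $y$ in the definition of $\Delta_n$ gives

$$
\Delta_n(y)\le\frac{y}{n+1}(1-1/y)_+^{n+1}. \tag{8}
$$

Since $\Delta_n$ is nondecreasing, the claim follows.

*2:* The last integral is at most $C\int_0^\infty u^{\beta-1}e^{-nu}\,\mathrm du=C\,\Gamma(\beta)n^{-\beta}$.

*3:* By (8), $n\Delta_n(r)$ tends to zero pointwise and is at most $r$. Since $\mathbb E_{\mathbb P}r=1+\chi^2$, dominated convergence applies. ∎

## Appendix D: Proof of Proposition 3.5

Put $\sigma=\sum_{i=1}^nw_i$. The product in (3) is at most $e^{-\sigma/t}\le t/(t+\sigma)$, and at least $(1-\sigma/t)_+$. Hence

$$
\frac{\sigma}{t+\sigma}\le1-\prod_{i=1}^n(1-w_i/t)_+\le\min\Big\{1,\frac{w_0+\sigma}{t}\Big\}.
$$

Integrating against $\mathrm dt/t$ over $(w_0,\infty)$ gives $L^{\mathrm{NCE}}\le L^\star\le L^{\mathrm{NCE}}+1$. Since $0\le H_n-\log K\le1$, we also get $|T^\star-T^{\mathrm{NCE}}|\le1$.

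The Poincaré inequality for independent standard exponentials states that $\mathrm{Var}\,f(E)\le4\,\mathbb E\|\nabla f(E)\|_2^2$ for Lipschitz $f$ (Bobkov and Ledoux, 1997). Expression (1) is $1$-Lipschitz in $(E_1,\dots,E_n)$, so its conditional variance is at most $4$. ∎

## Appendix E: Proofs of Proposition 3.1 and Theorem 4.1

**Proof of Proposition 3.1.** Gibbs' inequality, applied inside (2), shows that $r$ maximizes $J^{\mathrm{NCE}}$. The clipping argument of Appendix B shows that bounded critics have the same supremum. By a change of measure and symmetry,

$$
\mathrm{KL}-J^{\mathrm{NCE}}(r)=\mathbb E[r(Z_0)\log\bar r]=\mathbb E[\bar r\log\bar r].
$$

If $\chi^2<\infty$, the central limit theorem shows that the nonnegative variable $K(\bar r\log\bar r-\bar r+1)$ converges in law to $\chi^2\xi^2/2$, where $\xi$ is standard normal. Since $\mathbb E\bar r=1$, Fatou's lemma gives the last claim. ∎

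**Proof of Theorem 4.1.** Let $\rho\in[0,\infty)^K$ be a probability vector. Sums below run over its support. Define

$$
F_\rho(t)=\prod_{i=0}^n(1-\rho_i/t)_+,\qquad F_{\rho,j}(t)=\mathbf 1\{t>\rho_j\}\prod_{i\ne j}(1-\rho_i/t)_+.
$$

The function $F_\rho$ is locally Lipschitz and vanishes near zero. It satisfies $t^2F_\rho'=\sum_j\rho_jF_{\rho,j}$ almost everywhere. By (3),

$$
L_j^\star(\rho)+\log\rho_j=\lim_{b\to\infty}\Big(\log b-\int_0^bF_{\rho,j}(t)\frac{\mathrm dt}{t}\Big).
$$

We multiply by $\rho_j$, sum over $j$, and integrate by parts:

$$
\sum_j\rho_j\big(L^\star_j(\rho)+\log\rho_j\big)=\lim_{b\to\infty}\Big(\log b-bF_\rho(b)+\int_0^bF_\rho(t)\,\mathrm dt\Big).
$$

For the uniform vector $\upsilon=(1/K,\dots,1/K)$, the left side equals $H_n-\log K$. Both $F_\rho(b)$ and $F_\upsilon(b)$ equal $1-1/b+O(b^{-2})$, so the boundary terms cancel when we subtract the two identities. We obtain

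$$
\sum_j\rho_j\big(T_j^\star(\rho)-T_j^{\mathrm{NCE}}(\rho)\big)=\int_0^\infty\big(F_\upsilon(t)-F_\rho(t)\big)\,\mathrm dt. \tag{9}
$$

For $t\le\max_i\rho_i$, we have $F_\rho(t)=0\le F_\upsilon(t)$. For larger $t$, the inequality of arithmetic and geometric means gives $F_\rho(t)\le F_\upsilon(t)$, strictly unless $\rho=\upsilon$.

By homogeneity, the left side of (9) is therefore nonnegative for every nonzero $\rho\in[0,\infty)^K$, and positive unless $\rho$ is constant. If $\mathbb P\ne\mathbb Q$, the vector $(r(Z_0),\dots,r(Z_n))$ is nonconstant with positive probability. Both $J^\star(r)$ and $J^{\mathrm{NCE}}(r)$ are finite, so (2) gives $J^\star(r)>J^{\mathrm{NCE}}(r)$. Proposition 3.1 and Theorems 3.2 and 3.3 complete the proof. ∎

## Appendix F: Proof of Theorem 5.2

For an objective $T$, define $\Phi_T(v)=\sum_{j=0}^nv_jT_j(v)$. This function is symmetric and homogeneous of degree one.

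**Lemma F.1.** *If $T$ is consistent and continuously differentiable, then $\partial\Phi_T/\partial v_k=T_k$ for every $k$.*

*Proof.* Fix $v\in(0,\infty)^K$ and $z\in\mathbb R^K$. On the space $\{0,\dots,n\}$, let $\mathbb Q$ have positive masses $q_i$, and let $\mathbb P$ have masses $q_iv_i/\mu$, where $\mu=\sum_iq_iv_i$. Consider the critics $w_\theta(i)=v_ie^{\theta z_i}$. By (2),

$$
K\mu\,J_T(w_\theta)=\sum_{i_0,\dots,i_n}q_{i_0}\cdots q_{i_n}\sum_jv_{i_j}T_j\big(w_\theta(i_0),\dots,w_\theta(i_n)\big).
$$

By consistency and invariance, the derivative at $\theta=0$ vanishes. This derivative is a homogeneous polynomial in $q$ that vanishes on the open simplex, so all its coefficients are zero. The coefficient of $q_0\cdots q_n$ is

$$
K!\,\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0}\sum_jv_jT_j\big(v_0e^{\theta z_0},\dots,v_ne^{\theta z_n}\big).
$$

As $z$ is arbitrary, $\sum_jv_j\nabla T_j(v)=0$. The product rule now gives the claim. ∎

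Let $T$ be regular, and fix $\eta\in(0,1)$. Let $v^{(k)}$ have $k$ coordinates equal to $1$ and $K-k$ coordinates equal to $\eta$. Put $\phi_k=\Phi_T(v^{(k)})$, so that $\phi_0=\phi_K=0$. Denote the value $T_j(v^{(k)})$ by $t_k$ at a coordinate equal to $1$, and by $b_k$ at a coordinate equal to $\eta$. Then

$$
\phi_k=k\,t_k+(K-k)\,\eta\,b_k,
$$

where a term with coefficient zero is omitted.

Since $T$ is nonincreasing in the negatives and vanishes on constant vectors, $T\le0$ when the positive is smallest, and $T\ge0$ when it is largest. Together with $\partial T/\partial s_0\le1$, this gives $\log\eta\le b_k\le0$. In particular, $t_k\ge\phi_k/k$.

**A recursion.** Let $1\le k\le n$. We pass from $v^{(k+1)}$ to $v^{(k)}$ by lowering one coordinate $x$ from $1$ to $\eta$. By Lemma F.1 and $\partial T/\partial s_0\le1$, we have $\partial\Phi_T/\partial x\ge t_{k+1}+\log x$ along this path. Hence

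$$
\phi_k\le\phi_{k+1}-(1-\eta)t_{k+1}-\int_\eta^1\log x\,\mathrm dx\le\frac{k+\eta}{k+1}\,\phi_{k+1}+1.
$$

Backward induction from $\phi_K=0$ gives

$$
\limsup_{\eta\to0}\phi_k\le k\,(H_n-H_{k-1})\qquad(1\le k\le K).
$$

**The ceiling.** By invariance and monotonicity, $\sup T=\lim_{\eta\to0}t_1$. Since $t_1=\phi_1-n\eta b_1$ and $\eta b_1\to0$, we get $\sup T\le H_n$.

**The minimax gap.** Put $p=1/R$ and $\mu=p+(1-p)\eta$. On two points, take

$$
\mathbb Q=(p,\ 1-p),\qquad\mathbb P=\big(p/\mu,\ (1-p)\eta/\mu\big).
$$

This pair lies in $\mathcal P_R$, and $\mathrm{KL}\to\log R$ as $\eta\to0$. By consistency and (2), the maximum of $J_T$ equals $\mathbb E\,\phi_{N'}/(K\mu)$, where $N'\sim\mathrm{Bin}(K,p)$.

Let $N\sim\mathrm{Bin}(n,p)$. Since $k\Pr(N'=k)=Kp\Pr(N=k-1)$, we obtain

$$
\limsup_{\eta\to0}J_T(r)\le\mathbb E[H_n-H_N].
$$

The integral formula for harmonic numbers gives $\mathbb EH_N=\int_0^1\big(1-(1-pu)^n\big)\,\mathrm du/u$. Therefore

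$$
\mathbb E[H_n-H_N]=\int_p^1\frac{1-(1-u)^n}{u}\,\mathrm du=\log R-\Delta_n(R). \tag{10}
$$

Thus $\sup_{\mathcal P_R}\mathrm{Gap}_T\ge\Delta_n(R)$. The objective $T^\star$ is regular by Theorem 3.3, and it attains this value by Theorem 3.4. ∎

## Appendix G: Proof of Theorem 5.3

Let $D=\Phi_T-\Phi_{T^\star}$. Fix $x_1,\dots,x_n\in(0,1]$, and put $x_0=1$. Let $q=(q_1,\dots,q_n)$ be a positive probability vector. On $\{0,\dots,n\}$, define

$$
\mathbb Q(0)=1-\varepsilon,\qquad\mathbb Q(i)=\varepsilon q_i\quad(i\ge1),\qquad\mathbb P(i)=x_i\,\mathbb Q(i)/\mu,
$$

where $\mu=\sum_ix_i\mathbb Q(i)\in[1-\varepsilon,1]$.

Here $\max r\le1/(1-\varepsilon)$, so (8) gives $\Delta_n(\max r)=O(\varepsilon^{K})$ as $\varepsilon\to0$. The hypothesis and Theorem 3.4 imply that $J_T(r)-J^\star(r)=O(\varepsilon^K)$. On the other hand, (2) gives

$$
K\mu\big(J_T(r)-J^\star(r)\big)=\sum_{k=0}^K\binom Kk(1-\varepsilon)^{K-k}\varepsilon^k\,d_k(q),
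$$

where $d_k(q)=\mathbb E\,D(1,\dots,1,x_{I_1},\dots,x_{I_k})$ and $I_1,I_2,\dots$ are independent with law $q$. Comparing successive powers of $\varepsilon$ shows that $d_0(q)=\dots=d_n(q)=0$.

The homogeneous polynomial $d_n$ thus vanishes on the open simplex, and hence identically. Its coefficient of $q_1\cdots q_n$ is $n!\,D(1,x_1,\dots,x_n)$, so this value is zero. By symmetry and homogeneity, $D$ vanishes on $(0,\infty)^K$.

Equation (2) now gives $J_T(r)=J^\star(r)$ for every finite pair. Under the additional assumptions, Lemma F.1 gives $T=\partial\Phi_T/\partial v_0=\partial\Phi_{T^\star}/\partial v_0=T^\star$. ∎

## Appendix H: Proof of Theorem 5.4

Let $\delta$ denote the supremum in the statement. We use the two-point pairs and the notation $t_k,b_k$ of Appendix F, now with any $p\in[1/R,1)$. All these pairs lie in $\mathcal P_R$.

The growth condition gives $|t_k|\le B$ and $\eta b_k\to0$ as $\eta\to0$. Choose a sequence $\eta\to0$ along which each $t_{k+1}$ converges to some $\tau_k\in[-B,B]$, for $0\le k\le n$. This choice does not depend on $p$. Along the sequence, $\mathrm{KL}\to-\log p$ and

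$$
J_T(r)\to\pi(p):=\sum_{k=0}^n\tau_k\binom nkp^k(1-p)^{n-k}.
$$

Thus $f(p)=\pi(p)+\log p$ satisfies $|f|\le\delta$ on $[1/R,1]$, where the right endpoint follows by continuity.

Differentiating a polynomial in Bernstein form replaces its coefficients by their differences, multiplied by the degree. Hence $|\pi^{(m)}|\le B(2n)^m$ on $[0,1]$.

Consider the $m$-th forward difference of $f$ at $1/R$ with step $h=1/(mR)$. Its absolute value is at most $2^m\delta$. It also equals $h^mf^{(m)}(\zeta)$ for some $\zeta\in[1/R,2/R]$. Therefore

$$
2^m\delta\ge\frac{(m-1)!}{(2m)^m}-B\Big(\frac{2n}{mR}\Big)^m.
$$

The inequalities $m!\ge(m/e)^m$ and $m\le(4/e)^m$ give $(m-1)!\ge(m/4)^m$. By the choice of $m$, the right side is then at least $8^{-m}-B\,16^{-m}\ge8^{-m}/2$. Hence $\delta\ge16^{-m}/2$. ∎

## Appendix I: Proof of Theorem 5.5

Fix a bounded critic, and put $g(x)=\mathbb E\,T(w(x);w(Z_1),\dots,w(Z_n))$. This function is bounded and does not depend on $\mathbb P$.

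Let $\mathbb P'$ have density $e^g/\mathbb E_{\mathbb Q}e^g$ with respect to $\mathbb Q$. Validity for the pair $(\mathbb P',\mathbb Q)$ gives

$$
\mathbb E_{\mathbb P'}g\le\mathbb E_{\mathbb P'}g-\log\mathbb E_{\mathbb Q}e^g,
$$

so $\mathbb E_{\mathbb Q}e^g\le1$. For the original pair, it follows that

$$
\mathrm{KL}-J_T(w)\ge\mathbb E_{\mathbb Q}\big[r\log r-r-rg+e^g\big].
$$

The integrand is nonnegative, and it is decreasing in $g$ for $g\le\log r$. Since $g\le\log M$, on the event $\{r>e^2M\}$ it is at least

$$
r\log(r/M)-r+M\ge r.
$$

Hence $\mathrm{KL}-J_T(w)\ge\mathbb P(r>e^2M)$ for every bounded critic. For a regular objective, Theorem 5.2 and $H_n\le1+\log n$ allow the choice $M=en$. ∎
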